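\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\var}{\mathrm{var}}
\begin{document}

\begin{center}
{\Large On the limit laws of kernel estimators of density\\[2pt]
for reversible Markov chains}

\bigskip Claude. Autonomous unpublished manuscript

\bigskip\bigskip\textbf{Abstract}
\end{center}

We describe the limit laws of the studentized kernel density estimator
when the data are a function of a stationary reversible Markov chain.
Consider a bounded nonnegative kernel with $|u|K(u)\to0$, bandwidths with
$b_n\to0$ and $nb_n\to\infty$, and a point where the density is continuous
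and positive. We prove that every limit law is the convolution of the
standard normal law with another measure. No ergodicity, mixing or
covariance condition is needed. For compactly supported Lipschitz kernels
we construct one ergodic reversible chain for which all these convolutions
occur along subsequences. We also find all the limit laws of reversible
triangular arrays that satisfy the moment conditions of Longla, Peligrad
and Sang and have prescribed limiting covariances and variance. These data
force normality exactly when they are those of a first order autoregression.

\section{Introduction and main results}

Limit theorems for kernel density estimators usually give conditions under
which dependent data behave like independent data (see for instance Bosq
et al., 1999). Longla, Peligrad and Sang (2015), referred to below as LPS,
proved such a theorem for a stationary reversible Markov chain $(X_k)$.
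They measure dependence by
\[
\eta_k=\iint|H_k(u,v)|\,du\,dv,\qquad
H_k(u,v)=\cov(1_{\{X_0>u\}},1_{\{X_k>v\}}).
\]
They assume that $\eta_k$ decreases slightly faster than $k^{-4}$, that
$nb_n^4\to\infty$, and that $(X_0,X_2)$ has a locally bounded density.
The studentized estimator at $m$ points then converges to $N(0,I_m)$.
Their tool is a central limit theorem for triangular arrays, with
conditions on covariances only.

We ask what remains of these two theorems when the conditions on the decay
of covariances are removed. The spectral theorem shows that reversibility
cannot reduce the asymptotic variance of the estimator at a point. This
says little about the limit law, since a variance can be carried by events
of vanishing probability. We shall prove that the normal law survives as a
convolution factor, and that the other factor is arbitrary.

The closest results known to us concern one fixed function of one chain.
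Kipnis and Varadhan (1986) proved the CLT for ergodic reversible chains
with finite asymptotic variance. Bradley (2024, 2025) constructed
reversible counterexamples to the CLT with nearly optimal mixing rates.
Brown, Rosenthal and Zhou (2026) showed that, for irreducible aperiodic
chains, tightness of $S_n/\sqrt n$ already implies the CLT. For a kernel
estimator the function changes with $n$, and Theorem \ref{universal} below
shows that many more limits are then possible. For linear processes,
including those with long memory, the limit laws of the estimator were
studied by Wu and Mielniczuk (2002).

For each $n$ let $(\xi_{n,k})_{k\in\mathbb Z}$ be a stationary reversible
Markov chain on a standard Borel space. We observe real variables
$X_{n,k}=\phi_n(\xi_{n,k})$, $1\le k\le n$, whose marginal density $f$ does
not depend on $n$. The setting of LPS is $X_{n,k}=\xi_{n,k}=X_k$.
Throughout, $K$ is a bounded probability density and
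\begin{equation}\label{K}
\lim_{|u|\to\infty}|u|K(u)=0,\qquad b_n\to0,\qquad nb_n\to\infty .
\end{equation}
Put
\[
\hat f_n(x)=\frac1{nb_n}\sum_{k=1}^nK\Big(\frac{x-X_{n,k}}{b_n}\Big),\qquad
\hat\sigma_n^2(x)=\frac1{nb_n}\sum_{k=1}^nK^2\Big(\frac{x-X_{n,k}}{b_n}\Big).
\]
Fix distinct points $x_1,\dots,x_m$ at which $f$ is continuous and
positive. Fix also constants $c_{n,j}\to f(x_j)$, for instance
$\E\hat f_n(x_j)$ or $f(x_j)$, and define
\[
T_n=\Big(\sqrt{nb_n}\,\frac{\hat f_n(x_j)-c_{n,j}}{\hat\sigma_n(x_j)},\
1\le j\le m\Big),
\]
with $T_n=\infty$ if a denominator vanishes. A \emph{limit point} of $T_n$
is a vague limit on $\R^m$ of a subsequence of its laws. Its mass may be
smaller than $1$.

For several points we use a weak form of the condition of LPS on
$(X_0,X_2)$: for all $j$ and all $R>0$,
\begin{equation}\label{lag2}
\PP(|X_{n,0}-x_j|\le Rb_n,\ |X_{n,2}-x_j|\le Rb_n)=o(b_n).
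\end{equation}
For a fixed sequence with a locally bounded joint density, this
probability is $O(b_n^2)$. Our lower bound is as follows.

\begin{theorem}\label{main}
Assume (\ref{K}). If $m\ge2$, assume also (\ref{lag2}). Then every limit
point of $T_n$ has the form $N(0,I_m)*\mu$, where $\mu$ is a subprobability
measure on $\R^m$.
\end{theorem}

The conclusion has the form of the convolution theorem of H\'ajek (1970),
although here the estimator is fixed and the dependence varies. It has the
following consequence, in which $\Phi$ is the standard normal distribution
function.

\begin{corollary}\label{cover}
Under the conditions of Theorem \ref{main}, for every $z>0$,
\[
\limsup_{n\to\infty}\PP\big(\max_j|T_{n,j}|\le z\big)\le(2\Phi(z)-1)^m .
\]
If the probability converges to this bound for one $z>0$, then
$T_n\Rightarrow N(0,I_m)$.
\end{corollary}

Thus the confidence interval designed for independent data is never
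asymptotically conservative. Since the chain may depend on $n$, for $m=1$
this holds uniformly over all reversible chains with marginal density $f$.

The next result shows that nothing can be said about $\mu$, even for a
fixed ergodic chain. It is an analogue of the universal laws of Doeblin
(1940).

\begin{theorem}\label{universal}
Assume (\ref{K}), with $K$ Lipschitz and supported in $[-1,1]$. Let
$x_1,\dots,x_m\in(0,1)$ and $c_{n,j}=1$.

(a) There is a stationary ergodic reversible Markov chain $(X_k)$, with
uniform marginal on $(0,1)$ and satisfying (\ref{lag2}), for which
$N(0,I_m)*\mu$ is a limit point of $T_n$ for every subprobability measure
$\mu$.

(b) Let $a\ge1$ satisfy $n^{a-1}b_n^3\to0$; the value $a=1$ is always
allowed. There is a function $(X_k')$ of a stationary ergodic reversible
chain, with the same marginal and the same limit points, such that all
the pairs $(X_0',X_k')$, $k\ge1$, have densities bounded by $4$ and
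$\sum_kk^{a-1}\eta_k<\infty$.
\end{theorem}

The bounds in (b) are proved for a function of a chain. We do not claim
them for the chain in (a).

The corresponding results for triangular arrays are Theorem \ref{array} and
Corollary \ref{ar} in Section 2. They give all the limit laws compatible
with prescribed limiting covariances and variance, and show exactly which
such data imply a CLT.

\begin{remark}\rm
LPS studentize by $\hat f_n(x)\int K^2$ instead of $\hat\sigma_n^2(x)$.
Suppose that $K'$ is bounded and $\sum_{k=1}^n\eta_k=o(nb_n^4)$. By
Hoeffding's covariance identity, both quantities have variance
$O((nb_n)^{-1}+(nb_n^4)^{-1}\sum_{k=1}^n\eta_k)$ at $x_j$. Both therefore
converge in probability to $f(x_j)\int K^2$, and the two statistics have
the same limit points.
\end{remark}

\begin{remark}\rm
Neither reversibility nor (\ref{lag2}) can be omitted. Take $K$ symmetric
and as in Theorem \ref{universal}, uniform marginals, and $c_{n,j}=1$.

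For the rotation of the circle by the golden ratio, Koksma's inequality
shows that $\hat f_n-1$ and $\hat\sigma_n^2-\int K^2$ are
$O(\log n/(nb_n))$ (Kuipers and Niederreiter, 1974, Chapter 2). Hence
$T_n\to0$ if $nb_n/\log^2n\to\infty$, although (\ref{lag2}) holds.

Next let $X_{k+1}=1-X_k$ with probability $p\in(0,1)$, and otherwise let
$X_{k+1}$ be a new uniform variable. This chain is reversible and has a
spectral gap. For $x_2=1-x_1$, the difference of the two kernels is an
eigenfunction with eigenvalue $-p$. So the limit laws of
$(T_{n,1}-T_{n,2})/\sqrt2$ have variance at most $(1-p)/(1+p)<1$.
\end{remark}

One more term will be useful. The \emph{refresh chain} with law $\mu$ and
rate $p$ is the stationary chain that, at each step, is redrawn from $\mu$
with probability $p$ and otherwise does not move. It is reversible, and
mixing in the sense of ergodic theory. Both properties pass to countable
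independent products.

\section{Technical results}

We omit the index $n$ from the chain $(\xi_k)$, its marginal law $\pi$, its
Markov operator $Q$, and the functions on its state space. Norms refer to
$\pi$. Write
\[
\eps=n^{-1/2},\qquad S_k(g)=\sum_{l=1}^kg(\xi_l),\qquad
[v,w]_n=\frac1nS_n(vw).
\]
We call $[v,w]_n$ a \emph{bracket}.

Let $\mathcal L$ be the class of sequences $u=(u_n)$ of real functions that
are bounded in $\mathbb L_2$ and satisfy
$\pi(u^21_{\{|u|>\delta\sqrt n\}})\to0$ for each $\delta>0$. This Lindeberg
condition is equivalent to the existence of a decomposition
\begin{equation}\label{split}
u=u'+u'',\qquad \eps\|u'\|_\infty\to0,\qquad\|u''\|_2\to0 .
\end{equation}
Hence $\mathcal L$ is a linear space, stable under $Q$. Let $\mathcal L_0$
be the subspace of those $g\in\mathcal L$ for which
\[
\lim_{L\to\infty}\limsup_{n\to\infty}\E|S_L(g)|/L=0 .
\]
The variables $u(\xi_k)-Qu(\xi_{k-1})$ are martingale differences, so
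\begin{equation}\label{cob}
\big(\E S_L(u-Qu)^2\big)^{1/2}\le(\sqrt L+2)\|u\|_2 .
\end{equation}
In particular $u-Qu\in\mathcal L_0$ for $u\in\mathcal L$.

The main step is an asymptotic form of the Gaussian integration by parts
identity used by Stein (1972). It needs no bound on the variance of
$S_n(g)$. Conditional characteristic functions at a random time, with an
energy bound similar to (\ref{energy}), are also used by Brown et al.\
(2026), who solve the Poisson equation with them. Here reversibility lets
us multiply two such functions, one for the past and one for the future.

\begin{lemma}\label{ibp}
Let $g^1,\dots,g^d\in\mathcal L_0$, $u\in\mathcal L$ and $v=u+Qu$. Let
$Y_n=(\eps S_n(g^j))_{j\le d}-y_n$, with arbitrary $y_n\in\R^d$. Let $G_n$
be a vector of $q$ brackets of elements of $\mathcal L$, which includes
$[v,v]_n$ and all the $[g^j,g^j]_n$. Then, for
$\varphi\in C_c^\infty(\R^{d+q})$,
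\begin{equation}\label{stein}
\E\Big(\eps S_n(u-Qu)\,\varphi(Y_n,G_n)
-\sum_{j=1}^d[g^j,v]_n\,\partial_j\varphi(Y_n,G_n)\Big)\to0 .
\end{equation}
\end{lemma}

\textbf{Proof.} We first randomize the two ends of the sums. For fixed $R$
and $L$, division into blocks of length $L$ gives
\[
\max_{k\le R\sqrt n}\eps\E|S_k(g^j)|\le R\,\E|S_L(g^j)|/L+\eps L\|g^j\|_2 .
\]
So the left side tends to $0$ for each $R$. We can therefore choose
integers $r=r_n$ with $r/\sqrt n\to\infty$, $r/n\to0$ and
$\max_{k\le r}\eps\E|S_k(g^j)|\to0$ for all $j$.

Let $J,J'$ be uniform on $\{0,\dots,r-1\}$, independent of each other and
of the chain. Define $(\tilde Y_n,\tilde G_n)$ like $(Y_n,G_n)$, with the
same normalizations, but summing from $1-J'$ to $n+J$. The difference of
the two vectors tends to $0$ in probability. By (\ref{cob}),
$\eps S_n(u-Qu)$ is bounded in $\mathbb L_2$. Also
$2|[g^j,v]_n|\le[g^j,g^j]_n+[v,v]_n$, and extending the sums only increases
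the right side. Thus $[g^j,v]_n$ is bounded by a constant whenever one of
the two vectors lies in the support of $\varphi$. By uniform continuity,
it is enough to prove (\ref{stein}) with $(\tilde Y_n,\tilde G_n)$ as the
argument of $\varphi$ and $\partial_j\varphi$.

If $\varphi(y,\gamma)$ is replaced by $e^{i(s\cdot y+t\cdot\gamma)}$, this
new expectation is $O(1+|s|)$ uniformly in $n$ and $t$. By Fourier
inversion and dominated convergence, we need only treat such an
exponential with $s,t$ fixed. Put $g=\sum_js_jg^j$. We must show that
\begin{equation}\label{goal}
\E\big((\eps S_n(u-Qu)-i[g,v]_n)F\big)\to0,\qquad
F=\prod_{k=1-J'}^{n+J}z(\xi_k).
\end{equation}
Here $z=\exp(i\eps g+i\eps^2h)$, and $h$ is a finite sum of products of two
elements of $\mathcal L$.

Let $\theta(x)=\min(x^2,2|x|)$. We have $|e^{ix}-1-ix|\le\theta(x)$ and
$|e^{ixy}-1|\le\theta(x)+\theta(y)$. The Lindeberg condition gives
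$\|\theta(\eps w)\|_2=o(\eps)$ for $w\in\mathcal L$. Consequently
\begin{equation}\label{z}
\|z-1-i\eps g\|_2=o(\eps).
\end{equation}
For $k\ge0$ define
\[
A_k(x)=\E\Big(\prod_{l=0}^{k+J}z(\xi_l)\,\Big|\,\xi_0=x\Big).
\]
Then $|A_k|\le1$ and $QA_k=\bar zA_{k+1}$. Because $J$ is uniform,
$\|A_{k+1}-A_k\|_\infty\le2/r=o(\eps)$. With (\ref{z}) this gives,
uniformly in $k$,
\begin{equation}\label{eigen}
\|(I-Q)A_k-i\eps gA_k\|_2=o(\eps).
\end{equation}
Let $\Gamma_k(x)=\int|A_k(y)-A_k(x)|^2Q(x,dy)$. Then $\Gamma_k\le4$ and
\[
\pi(\Gamma_k)=\|A_k\|_2^2-\|QA_k\|_2^2+\|(I-Q)A_k\|_2^2
=\|A_k\|_2^2-\|A_{k+1}\|_2^2+O(\eps^2).
\]
Summing over $k$, we obtain
\begin{equation}\label{energy}
\sum_{k=0}^{n-1}\pi(\Gamma_k)=O(1).
\end{equation}

Now fix $1\le k\le n$ and write $A=A_{k-1}$, $B=A_{n-k}$. Given $\xi_k$,
the past and the future are independent, and by reversibility both evolve
according to $Q$. Hence $\E(F|\xi_k)=(\bar zAB)(\xi_k)$. We have the
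identity
\[
(I-Q)(AB)=A(I-Q)B+B(I-Q)A-\Delta_k,
\]
where $\Delta_k(x)=\int(A(y)-A(x))(B(y)-B(x))Q(x,dy)$. Using (\ref{z}), the
self-adjointness of $Q$ and (\ref{eigen}), we get, uniformly in $k$,
\begin{align*}
\E\big((u-Qu)(\xi_k)F\big)
&=\pi\big(u\,(I-Q)(AB)\big)-i\eps\pi\big((u-Qu)gAB\big)+o(\eps)\\
&=i\eps\pi(gvAB)-\pi(u\Delta_k)+o(\eps)\\
&=i\eps\E\big((gv)(\xi_k)F\big)-\pi(u\Delta_k)+o(\eps).
\end{align*}
The last equality holds because, by (\ref{split}) and (\ref{z}),
\[
\pi(|gv||1-z|)\le\|g\|_2\big(\|v'\|_\infty\|1-z\|_2+2\|v''\|_2\big)\to0 .
\]
Multiply by $\eps$ and sum over $k$. The expectation in (\ref{goal}) then
has modulus at most $\eps^{-1}\pi(|u|\Delta)+o(1)$, where
$\Delta=n^{-1}\sum_k|\Delta_k|$. Since
$2|\Delta_k|\le\Gamma_{k-1}+\Gamma_{n-k}$, we have $\Delta\le4$ and, by
(\ref{energy}), $\|\Delta\|_1=O(\eps^2)$. So $\|\Delta\|_2=O(\eps)$ and
\[
\eps^{-1}\pi(|u|\Delta)\le
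\eps^{-1}\big(\|u'\|_\infty\|\Delta\|_1+\|u''\|_2\|\Delta\|_2\big)\to0 .
\qquad\square
\]

We now pass to the limit. Let $g=(g^1,\dots,g^m)$ have coordinates in
$\mathcal L_0$ and let $Y_n=\eps S_n(g)-y_n$. From now on $G_n$ is the
countable family of all the brackets $[Q^ig^j,Q^kg^l]_n$, $i,k\ge0$. Each
is bounded in $\mathbb L_1$. So every subsequence has a further subsequence
along which
\begin{equation}\label{sub}
(Y_n,G_n)\Rightarrow(Y,G)\quad\text{in }(\R^m\cup\{\infty\})\times\R^{\mathbb N}.
\end{equation}
If $v,w$ are linear combinations of the $Q^kg^j$, then $[v,w]_n$ is a
linear function of $G_n$. We write $[v,w]_\infty$ for the same function of
$G$. Using a regular conditional distribution, put
\[
\chi_G(s)=\E\big(e^{is\cdot Y}1_{\{Y\ne\infty\}}\,\big|\,G\big).
\]

\begin{lemma}\label{factor}
Assume (\ref{sub}). Let $p$ be a real polynomial, $g_s=s\cdot g$ and
$u_s=p(Q)g_s$. Almost surely,
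\[
s\mapsto\chi_G(s)\exp\Big(\frac12[u_s+Qu_s,\ 2g_s-u_s+Qu_s]_\infty\Big)
\]
is the Fourier transform of a subprobability measure on $\R^m$.
\end{lemma}

\textbf{Proof.} Let $u^j=p(Q)g^j$ and $M_n=(\eps S_n(u^j-Qu^j))_{j\le m}$.
By (\ref{cob}) we may assume that $(Y_n,M_n,G_n)\Rightarrow(Y,M,G)$ with
$\E|M|^2<\infty$. Put
\[
C_{jl}=[u^j+Qu^j,g^l]_\infty,\qquad D_{jl}=[u^j+Qu^j,u^l-Qu^l]_\infty .
\]
These variables are integrable by Fatou's lemma.

Apply Lemma \ref{ibp} to the $2m$ functions $g^l$, $u^l-Qu^l$, with
$u=u^j$. As test function take the product of $\varphi\in C_c^\infty(\R^{2m})$
and a smooth compactly supported function $H$ of a finite list of brackets.
The list contains the brackets required in that lemma, those defining $C$
and $D$, and any given finite set of coordinates of $G_n$. With
$\varphi(\infty,\cdot)=0$, the integrand in (\ref{stein}) is a bounded
continuous function of $(Y_n,M_n,G_n)$. We pass to the limit. Since $H$ and
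the set of coordinates are arbitrary, almost surely
\[
\E\big(M_j\varphi(Y,M)\,\big|\,G\big)=\sum_{l=1}^m
\E\big(C_{jl}\,\partial_l\varphi(Y,M)+D_{jl}\,\partial_{m+l}\varphi(Y,M)\,\big|\,G\big).
\]
By separability in the $C^1$ norm, one null set serves for all $\varphi$.
By cutoff and dominated convergence, the identity extends to
$\varphi(y,w)=e^{is\cdot(y+tw)}1_{\{y\ne\infty\}}$ for all $s\in\R^m$ and
$t\in\R$. Therefore
$\Psi(s,t)=\E(e^{is\cdot(Y+tM)}1_{\{Y\ne\infty\}}|G)$ satisfies
\[
\partial_t\Psi(s,t)=-(s^TCs+t\,s^TDs)\Psi(s,t).
\]
It follows that $\Psi(s,-1)=\chi_G(s)\exp(s^TCs-s^TDs/2)$. The right side
is the function in the statement. The left side is the Fourier transform
of the conditional law of $Y-M$ on $\{Y\ne\infty\}$. $\ \square$

\bigskip

Theorem \ref{main} needs only $p=1$. To use other polynomials we must know
that $Q$ is asymptotically symmetric for the brackets.

\begin{lemma}\label{sym}
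For $v,w\in\mathcal L$ and fixed $k\ge1$, the average
$n^{-1}\sum_{j=1}^nv(\xi_j)w(\xi_{j+k})$ differs from each of $[v,Q^kw]_n$
and $[Q^kv,w]_n$ by a term tending to $0$ in $\mathbb L_1$.
\end{lemma}

\textbf{Proof.} The first difference is
$n^{-1}\sum_jv(\xi_j)(w(\xi_{j+k})-Q^kw(\xi_j))$. Split $v$ as in
(\ref{split}). The contribution of $v''$ has $\mathbb L_1$ norm at most
$\|v''\|_2\|w\|_2$. In the contribution of $v'$, terms whose indices differ
by at least $k$ are orthogonal. Its second moment is thus at most
$2k\|v'\|_\infty^2\|w\|_2^2/n\to0$. For the second difference, apply this
argument to the reversed chain. Shifting the range of summation by $k$
costs $O(k/n)$ in $\mathbb L_1$. $\ \square$

\bigskip

We turn to general arrays. In the rest of this section
$X_{n,k}=g_n(\xi_{n,k})$ and $S_n=\sum_{k=1}^nX_{n,k}$. We keep the moment
conditions of LPS, with the variance normalized to $1$:
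\begin{equation}\label{mom}
\begin{gathered}
\E X_{n,0}=0,\qquad\E X_{n,0}^2\to1,\qquad\E X_{n,0}^4<\infty,\\
\var(X_{n,0}^2)+\sum_{k=0}^n\cov(X_{n,0}^2,X_{n,k}^2)=o(n).
\end{gathered}
\end{equation}
Their Theorem 5 gives $S_n/\sqrt n\Rightarrow N(0,1)$ if, in addition,
\begin{equation}\label{lps}
\cov(X_{n,0},X_{n,2})+\sum_{k=2}^n\cov(X_{n,0},X_{n,k})\to0 .
\end{equation}
In place of (\ref{lps}) we consider the conditions
\begin{gather}
\cov(X_{n,0},X_{n,k})\to\int t^k\nu(dt)\quad\text{for each }k\ge0,\label{nu}\\
\var(S_n)/n\to\tau^2<\infty.\label{tau}
\end{gather}
The arrays of LPS satisfy them with $\nu=\delta_0$ and $\tau^2=1$. Put
\[
\kappa(t)=\frac{1+t}{1-t},\qquad
\kappa_n(t)=\frac1n\sum_{j,k=1}^nt^{|j-k|},
\]
and note that $\kappa_n(t)=\kappa(t)-2t(1-t^n)/(n(1-t)^2)$ for $t<1$.

\begin{theorem}\label{array}
Let $\nu$ be a probability measure on $[-1,1)$.

(a) A probability law is the limit of $S_n/\sqrt n$ for some array
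satisfying (\ref{mom}) and (\ref{nu}) if and only if it is the law of
\[
\sqrt V\,Z+W,\qquad V=\int\kappa\,d\Lambda<\infty\ \text{ a.s.}
\]
Here $\Lambda$ is a random probability measure with $\E\Lambda=\nu$, $W$ is
a real random variable, and $Z$ is standard normal and independent of
$(\Lambda,W)$.

(b) For arrays that also satisfy (\ref{tau}), the same equivalence holds
with the additional restrictions $\E W=0$ and
$\E W^2+\int\kappa\,d\nu\le\tau^2$.

Necessity holds for limits along subsequences as well. For sufficiency,
all the rows can be taken to be functions of one ergodic reversible chain.
\end{theorem}

For example, suppose that only the first term in (\ref{lps}) is required to
tend to $0$. Then $\nu=\delta_0$, and the possible limits are exactly the
laws $N(0,1)*\mu$ with $\mu$ a probability measure.

\medskip

\textbf{Proof of necessity.} Let $\lambda_n$ be the spectral measure of
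$g^2-\pi(g^2)$. The last condition in (\ref{mom}) reads
$\int(1+\sum_{k=0}^nt^k)\lambda_n(dt)=o(n)$. On $[-1,1]$ the integrand
dominates $\sum_{k=0}^jt^k$ for every $0\le j\le n$. Hence $\pi(g^4)=o(n)$
and, as observed by LPS, $[g,g]_n\to1$ in $\mathbb L_2$. In particular
$g\in\mathcal L$. Moreover
\[
\lim_{n\to\infty}\E S_L(g)^2/L^2=\int\kappa_L\,d\nu/L\to0
\quad\text{as }L\to\infty,
\]
so $g\in\mathcal L_0$. Take a subsequence satisfying (\ref{sub}), with $Y$
finite and having the given limit law.

For a polynomial $p$ put $\ell(p)=[g,p(Q)g]_\infty$. By Lemma \ref{sym} and
the Cauchy--Schwarz inequality, the following hold almost surely, first for
rational polynomials and then for all:
\[
[p(Q)g,q(Q)g]_\infty=\ell(pq),\qquad |\ell(tp^2)|\le\ell(p^2).
\]
Thus $\ell((1+t)^j(1-t)^k)\ge0$ when $j+k$ is odd. Multiplying by
$1=(1+t)/2+(1-t)/2$ gives the same when $j+k$ is even. Also $\ell(1)=1$. By
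Theorem \ref{haus} in the Appendix, $\ell(p)=\int p\,d\Lambda$ for a
probability measure $\Lambda$ on $[-1,1]$ determined by $G$.

The averages $n^{-1}\sum_jX_{n,j}X_{n,j+k}$ are dominated by the mean of
two variables distributed as $[g,g]_n$, so they are uniformly integrable.
Lemma \ref{sym} now gives $\E\int t^kd\Lambda=\int t^kd\nu$ for all $k$,
that is, $\E\Lambda=\nu$.

Apply Lemma \ref{factor} with $p(t)=1+t+\dots+t^{L-1}$. It shows that
$\chi_G(s)e^{s^2V_L/2}$ is almost surely a characteristic function, where
\[
V_L=\int(1+t)p(t)\big(2-(1-t)p(t)\big)\Lambda(dt)
=\int\kappa(t)(1-t^{2L})\Lambda(dt).
\]
As $L\to\infty$, $V_L$ increases to $V=\int\kappa\,d\Lambda$. If $V$ were
infinite, then $\chi_G(s)=0$ for $s\ne0$, which contradicts continuity at
$0$. So $V<\infty$. By L\'evy's continuity theorem, $\chi_G(s)e^{s^2V/2}$ is
a characteristic function. We take it as the conditional characteristic
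function of $W$ given $G$, which proves necessity in (a). Under (\ref{tau})
we also have $\E Y=0$ and $\E V+\E W^2=\E Y^2\le\tau^2$. Since
$\E V=\int\kappa\,d\nu$, this proves necessity in (b).

\medskip

\textbf{Proof of sufficiency.} We first approximate $W$. Let
$W_j'=W1_{\{|W|\le j\}}$. Let $\zeta_j$ be independent of $(\Lambda,W)$,
equal to $\pm1$ with probability $1/(2j)$ each and to $0$ otherwise. In
cases (a) and (b) respectively, consider
\[
W_j'-j\zeta_j^2\,\E W_j',\qquad
W_j'-\E W_j'+\zeta_j\Big(j\Big(\tau^2-\int\kappa\,d\nu-\E W^2\Big)\Big)^{1/2}.
\]
Letting $j$ grow slowly with $n$, we obtain centered variables $W_n$ with
$|W_n|\le n^{1/4}$ and $W_n\to W$ in probability. In case (b) we also have
$\E W_n^2\to\tau^2-\int\kappa\,d\nu$.

Let $t_n(t)$ be $t$ rounded toward $0$ to a finite grid
$\mathcal T_n\subset[-1+n^{-1/4},1-n^{-1/4}]$ containing $0$. Choose the
grids so that $t_n(t)\to t$. Then $\kappa\circ t_n\le\max(\kappa,1)$, and
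$\kappa_n=\kappa+O(n^{-1/2})$ on $\mathcal T_n$.

For row $n$, let $((\beta_{t,k})_{t\in\mathcal T_n},w_k)_k$ be the refresh
chain with rate $n^{-3}$ and with the law of
$((\Lambda(t_n^{-1}\{t\}))_{t\in\mathcal T_n},W_n)$. For $t\in\mathcal T_n$,
let $(Z_{t,k})_k$ be a centered Gaussian Markov chain with covariances
$t^{|k|}$. Take all these chains independent, and set
\[
X_{n,k}=\sum_{t\in\mathcal T_n}\sqrt{\beta_{t,k}}\,Z_{t,k}+w_k/\sqrt n .
\]
Given the refresh chain, this row is Gaussian. It has variances $1$, means
of modulus at most $n^{-1/4}$, and lag $k$ correlations of modulus at most
$(1-n^{-1/4})^k$. A refreshment occurs during $n$ steps with probability at
most $n^{-2}$. Hence, uniformly in $0\le k\le n$,
\begin{gather*}
\cov(X_{n,0},X_{n,k})=\int t_n(t)^k\nu(dt)+\E W_n^2/n+O(n^{-2}),\\
|\cov(X_{n,0}^2,X_{n,k}^2)|\le6(1-n^{-1/4})^k+1/n .
\end{gather*}
These estimates give (\ref{mom}), (\ref{nu}) and, in case (b), (\ref{tau}).

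When no refreshment occurs, $S_n/\sqrt n$ has the law of
$(\int\kappa_n\circ t_n\,d\Lambda)^{1/2}Z+W_n$. By dominated convergence
this tends to $\sqrt VZ+W$. Finally, the independent product of the chains
used in all the rows is reversible and mixing. $\ \square$

\begin{corollary}\label{ar}
Assume (\ref{mom}) and, for some $\rho\in[-1,1)$,
\[
\cov(X_{n,0},X_{n,1})\to\rho,\qquad\var(S_n)/n\to\frac{1+\rho}{1-\rho}.
\]
Then $S_n/\sqrt n\Rightarrow N(0,\kappa(\rho))$. Conversely, let $\nu$ be a
probability measure on $[-1,1)$ with $\int\kappa\,d\nu\le\tau^2<\infty$. If
$(\nu,\tau^2)$ is not of the form $(\delta_\rho,\kappa(\rho))$, then some
array satisfying (\ref{mom}), (\ref{nu}) and (\ref{tau}) has a nonnormal
limit.
\end{corollary}

\textbf{Proof.} By tightness it suffices to consider a subsequence along
which $S_n/\sqrt n$ converges in law and the spectral measures of $g_n$
converge to some $\nu$ on $[-1,1]$. For $n\ge L$ we have
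$\kappa_n(t)\ge\max(t,0)\kappa_L(t)$. Hence $L\nu\{1\}\le\kappa(\rho)$ for
all $L$, and $\nu\{1\}=0$. The necessity argument above applies along this
subsequence. With Jensen's inequality it gives
\[
\kappa(\rho)\le\int\kappa\,d\nu\le\kappa(\rho)-\E W^2 .
\]
Since $\kappa$ is strictly convex, $\Lambda=\nu=\delta_\rho$ and $W=0$.

For the converse, suppose first that $\nu$ is not a point mass. Take $W=0$,
and let $\Lambda$ be the point mass at a random point with law $\nu$. The
limit is centered with variance $\E V$. It is not normal, because
$\E e^{-s^2V/2}>e^{-s^2\E V/2}$ for $s\ne0$. If $\nu=\delta_\rho$, take
$W=\pm(\tau^2-\kappa(\rho))^{1/2}$ with equal probabilities. The limiting
characteristic function then has zeros. $\ \square$

\section{Proofs of Theorems \ref{main} and \ref{universal}}

\textbf{Proof of Theorem \ref{main}.} Let
$g^j=b_n^{-1/2}K((x_j-\phi_n)/b_n)$. By (\ref{K}) and Theorem \ref{boch},
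\[
\|g^j\|_2^2\to f(x_j)\int K^2,\qquad\|g^j\|_\infty=o(\sqrt n),\qquad
\|g^j\|_1=O(\sqrt{b_n}).
\]
So $g^j\in\mathcal L_0$, whatever the chain. Put
\[
Y_{n,j}=\eps S_n(g^j)-\sqrt{nb_n}\,c_{n,j},\qquad
U_{n,j}=[g^j,g^j]_n=\hat\sigma_n^2(x_j),
\]
so that $T_{n,j}=Y_{n,j}/\sqrt{U_{n,j}}$. Take a subsequence along which the
law of $T_n$ converges vaguely to $\lambda$ and (\ref{sub}) holds. Write
$U_j=[g^j,g^j]_\infty$. We claim that, almost surely,
\begin{equation}\label{claim}
\chi_G(s)\exp\Big(\frac12\sum_js_j^2U_j\Big)
\end{equation}
is the Fourier transform of a subprobability measure. Lemma \ref{factor}
with $p=1$ gives this with $[g_s+Qg_s,g_s+Qg_s]_\infty$ in place of
$\sum_js_j^2U_j$.

If $m=1$, then $g^1\ge0$ and $Qg^1\ge0$, so this bracket is at least
$s^2U_1$. Convolution with a centered normal law removes the excess, and
the claim follows.

If $m\ge2$, let $g_R^j=g^j1_{\{|\phi_n-x_j|\le Rb_n\}}$. By Theorem
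\ref{boch}, $\|g^j-g_R^j\|_2^2\to f(x_j)\int_{|u|>R}K^2$. As in Lemma 4 of
LPS, reversibility gives
\[
\|Qg_R^j\|_2^2=\E\big(g_R^j(\xi_0)g_R^j(\xi_2)\big),
\]
which tends to $0$ by (\ref{lag2}). Also $g_R^jg_R^l=0$ for $j\ne l$ and
large $n$. Letting $R\to\infty$, we find that $\|Qg^j\|_2\to0$ and
$\pi(g^jg^l)\to0$ for $j\ne l$. So the bracket equals $\sum_js_j^2U_j$, and
the claim holds again.

Next we show that small denominators do not contribute to $\lambda$. Let
$nb_nB_n$ be the number of $k\le n$ with $|X_{n,k}-x_j|\le Rb_n$. Let $B_n'$
be the contribution of the other observations to $\hat f_n(x_j)$. By the
Cauchy--Schwarz inequality,
\[
\hat f_n(x_j)\le\sqrt{U_{n,j}B_n}+B_n' .
\]
On the event $\{|T_n|\le z,\ U_{n,j}\le\delta\}$ we have
$\hat f_n(x_j)\ge f(x_j)/2$ for large $n$. By Markov's inequality and
Theorem \ref{boch}, the upper limit of the probability of this event is at
most
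\[
2\sqrt{2R\delta/f(x_j)}+2\int_{|u|>R}K(u)\,du .
\]
This tends to $0$ when $\delta\to0$ and then $R\to\infty$.

Let $\varphi\in C_c(\R^m)$. Multiply $\varphi(T_n)$ by a continuous cutoff
which vanishes for $\min_jU_{n,j}\le\delta/2$ and equals $1$ for
$\min_jU_{n,j}\ge\delta$. The product is a bounded continuous function of
$(Y_n,G_n)$. Letting $n\to\infty$ and then $\delta\to0$, we see that
$\lambda$ is the law of $(Y_j/\sqrt{U_j})_j$ restricted to
$\{Y\ne\infty,\ \min_jU_j>0\}$. Therefore
\[
e^{|s|^2/2}\int e^{is\cdot y}\lambda(dy)
=\E\Big(\chi_G\big((s_j/\sqrt{U_j})_j\big)\,e^{|s|^2/2}\,
1_{\{\min_jU_j>0\}}\Big).
\]
By the claim about (\ref{claim}), the right side is the Fourier transform
of a subprobability measure $\mu$. Thus $\lambda=N(0,I_m)*\mu$. $\ \square$

\bigskip

\textbf{Proof of Corollary \ref{cover}.} Limit points are absolutely
continuous. So, along a vaguely convergent subsequence, the probability
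tends to
\[
\int\prod_{j=1}^m\big(\Phi(z-w_j)-\Phi(-z-w_j)\big)\mu(dw).
\]
The integrand attains its maximum $(2\Phi(z)-1)^m$ only at $w=0$. This
gives the bound, and equality forces $\mu=\delta_0$. $\ \square$

\bigskip

\textbf{Proof of Theorem \ref{universal}.} We start with (b). As in
Bradley's constructions, we combine independent reversible chains that
move on widely separated time scales.

Choose centered probability laws $\mu_l$, supported in cubes
$[-R_l,R_l]^m$, such that every subprobability measure is a vague limit of
a subsequence of $(\mu_l)$. Such a sequence exists. Indeed, finitely
supported measures of mass less than $1$ are vaguely dense, and the missing
mass can be put on two remote points so as to make the mean zero.

For a small $\delta>0$, let $\psi$ be the multiple of
$1_{\{\delta\le|u|\le1\}}-(1-\delta)1_{\{1<|u|\le2\}}$ for which
$\int K\psi=(\int K^2)^{1/2}$. Note that $\int\psi=0$. For integers
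$1=n_0<n_1<\cdots$ put
\[
h_l=b_{n_l},\qquad p_l=\frac1{l\,n_l},\qquad
\psi_{l,j}(y)=\frac1{\sqrt{n_lh_l}}\,\psi\Big(\frac{x_j-y}{h_l}\Big).
\]
Choose the $n_l$ successively, so large that the intervals
$[x_j-2h_1,x_j+2h_1]$ are disjoint subsets of $(0,1)$ and, for $l\ge1$,
\begin{equation}\label{choice}
2h_{l+1}<\delta h_l,\qquad
R_l\sup|\psi_{l,j}|\le\frac1{2n_{l-1}},\qquad
l^aR_l^2n_l^{a-1}h_l^3\le2^{-l}.
\end{equation}
The functions $\psi_{l,j}$ then have disjoint supports.

Let $(\omega_k^l)_k$, $l\ge1$, be independent refresh chains with laws
$\mu_l$ and rates $p_l$. Given all of them, let the $X_k'$ be independent,
with densities
\[
1+\sum_{l,j}\omega_{k,j}^l\,\psi_{l,j}(y),\qquad0<y<1 .
\]
These densities lie between $1/2$ and $3/2$, so all the pair densities are
at most $4$. The marginal law is uniform because the $\mu_l$ are centered.
The sequence $\xi_k=((\omega_k^l)_l,X_k')$ is a stationary reversible
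Markov chain. It is mixing, being a factor of the product of the refresh
chains and an i.i.d.\ sequence.

For $k\ge1$ we have
\[
H_k(u,v)=\sum_l(1-p_l)^k\,\E\big(F_l(u)F_l(v)\big),\qquad
F_l(u)=\sum_j\omega_{0,j}^l\int_u^\infty\psi_{l,j}(y)\,dy .
\]
Since $\int\psi=0$, we get $\int|F_l(u)|\,du\le CR_lh_l^2/\sqrt{n_lh_l}$. By
(\ref{choice}),
\[
\sum_kk^{a-1}\eta_k\le C'\sum_lp_l^{-a}R_l^2h_l^3/n_l<\infty .
\]

Now let $n=n_l$. With probability at least $1-1/l$, the chain $\omega^l$ is
not refreshed during $1,\dots,n$, and this event is independent of
$\omega_1^l$. On this event, condition on all the refresh chains. The
functions $\psi_{i,j}$ with $i<l$ vanish on the windows $|y-x_j|\le h_l$.
Those with $i>l$ change the densities by at most $1/n$. So the conditional
densities are $1+o(1)$ on the windows, and the conditional mean of
\[
\Big(\sqrt{nh_l}\,\big(\hat f_n(x_j)-1\big)\Big/\Big(\int K^2\Big)^{1/2}\Big)_{j\le m}
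\]
is $\omega_1^l+o(1)$. The conditional covariance matrix of this vector
tends to $I_m$. Its summands are conditionally independent and of order
$(nh_l)^{-1/2}$. All these estimates are uniform in the conditioning.

By Lindeberg's theorem, the vector minus $\omega_1^l$ converges
conditionally, and uniformly, to $N(0,I_m)$. By Chebyshev's inequality,
$\hat\sigma_n^2(x_j)\to\int K^2$ in probability. Hence the law of $T_{n_l}$
tends vaguely to $N(0,I_m)*\mu$ along any subsequence on which
$\mu_l\to\mu$. This proves (b).

For (a) we encode $\xi_k$ in one real number close to $X_k'$. Partition
$(0,1)\setminus\{x_1,\dots,x_m\}$ into countably many intervals, called
cells, with two properties. The length of a cell is at most its distance to
$\{x_1,\dots,x_m\}$. For all $j$ and $l$, a cell that meets
$[x_j-h_l,x_j+h_l]$ has length at most $h_l/n_l$. This is possible because
a set at positive distance from the $x_j$ meets only finitely many of
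these windows.

For each cell $I$, the law of $\xi_0$ restricted to $\{X_0'\in I\}$ is
nonatomic and has mass $|I|$. By Theorem \ref{iso} it is isomorphic to
Lebesgue measure on $I$. Joining these maps gives an isomorphism $\Theta$,
modulo null sets, from the state space onto $(0,1)$. So $X_k=\Theta(\xi_k)$
is a stationary ergodic reversible Markov chain with uniform marginal, and
$X_k$ lies in the same cell as $X_k'$.

For $n=n_l$, replacing $X_k'$ by $X_k$ changes each value of $K$ and of
$K^2$ by $O(1/n)$, since $K$ is Lipschitz. The sums change by
$O(1)=o(\sqrt{nh_l})$, so the limits found above are unchanged. Finally
$|X_k'-x_j|\le2|X_k-x_j|$, so the probability in (\ref{lag2}) is
$O(b_n^2)$. $\ \square$

\section{Appendix}

\textbf{Bochner's lemma} (Parzen, 1962, Theorem 1A).

\begin{theorem}\label{boch}
Let $L$ be bounded and integrable, with $|uL(u)|\to0$ as $|u|\to\infty$. If
$f$ is integrable and continuous at $x$, then
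$b^{-1}\int L((x-y)/b)f(y)\,dy\to f(x)\int L$ as $b\downarrow0$.
\end{theorem}

\noindent\textbf{Hausdorff's moment theorem} (Feller, 1971, Section VII.3,
after an affine change of variable).

\begin{theorem}\label{haus}
Let $\ell$ be a linear functional on real polynomials, with $\ell(1)=1$ and
$\ell((1+t)^j(1-t)^k)\ge0$ for all $j,k\ge0$. Then $\ell$ is integration
with respect to a unique probability measure on $[-1,1]$.
\end{theorem}

\noindent\textbf{Isomorphism of measure spaces} (Kechris, 1995, Theorem
17.41).

\begin{theorem}\label{iso}
A nonatomic probability measure on a standard Borel space is carried to
Lebesgue measure on $[0,1]$ by some Borel isomorphism.
\end{theorem}

\end{document}
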